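# A Short Proof of the Generalization Bound for Sparse Domain Adaptation with Good Similarity Functions

Claude

*Autonomous unpublished manuscript*

We revisit the main theorem of Morvant *et al.* [1, 2] on *domain adaptation* (DA) without target labels. It states that their linear program is *robust* on the source domain, and it bounds the target error. The known derivation uses the generalization theorem of Xu and Mannor [3], which combines a cell-by-cell decomposition of the risk with multinomial concentration. We replace this part by one observation: the mistakes of the classifier lie in a union of cells on which its hinge loss is large. Hoeffding's inequality then concludes, with half the original square-root term.

We assume that the input space has a finite partition into sets of diameter at most $\eta$. For the learned classifier, we prove the bound with the empirical hinge loss. For any classifier fixed before sampling, we prove it with the empirical 0-1 error, as printed in [1]. A counterexample, independent of the proof, shows that the 0-1 version can fail for the learned classifier.

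## Notations

Let $X\subseteq\mathbb R^d$ carry a metric $\rho$ and let $Y=\{-1,+1\}$. The source and target domains $P_S,P_T$ are distributions on $X\times Y$, with marginals $D_S,D_T$ on $X$. All sets and functions are assumed measurable. The labeled sample $LS=\{(\mathbf x_i,y_i)\}_{i=1}^n$ is drawn *i.i.d.* from $P_S$ (our $n$ is the $d_l$ of [1]), and $\hat P$ is its empirical distribution. We write $\mathrm{err}_S(h)$, $\mathrm{err}_T(h)$ and $\widehat{\mathrm{err}}_S(h)$ for the probability of $h(\mathbf x)\ne y$ under $P_S$, $P_T$ and $\hat P$. We fix a set $X_S$ with $D_S(X_S)=1$, for instance the support of $D_S$.

For $\eta>0$, the *covering number* $M_\eta$ is the least number of sets of diameter at most $\eta$ that partition $X$, and we assume it is finite. The convention is left implicit in [1]. This is the one that the robustness claim requires (see Proposition 1), and a cover by balls of radius $\eta/2$ provides such a partition.

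Our only outside tool is Hoeffding's inequality [4]: for a fixed $E\subseteq X\times Y$ and $u\ge0$,

$$\Pr\big[P_S(E)>\hat P(E)+u\big]\le e^{-2nu^2}.\tag{1}$$

## Domain Adaptation Framework

For a class $\mathcal H$ of classifiers, Ben-David *et al.* [5] consider

$$d_{\mathcal H\Delta\mathcal H}=2\sup_{h,h'\in\mathcal H}\big|D_S(h\ne h')-D_T(h\ne h')\big|,\qquad \nu=\inf_{h'\in\mathcal H}\big(\mathrm{err}_S(h')+\mathrm{err}_T(h')\big),$$

and show that

$$\forall h\in\mathcal H,\quad \mathrm{err}_T(h)\le \mathrm{err}_S(h)+\tfrac12d_{\mathcal H\Delta\mathcal H}+\nu.\tag{2}$$

We recall their argument. For any $h'\in\mathcal H$,

$$\mathrm{err}_T(h)-\mathrm{err}_T(h')\le D_T(h\ne h')\le D_S(h\ne h')+\tfrac12d_{\mathcal H\Delta\mathcal H}\le \mathrm{err}_S(h)+\mathrm{err}_S(h')+\tfrac12d_{\mathcal H\Delta\mathcal H}.$$

Adding $\mathrm{err}_T(h')$ and taking the infimum over $h'$ gives (2).

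## Learning with Good Similarity Functions

In the setting of Balcan *et al.* [6], a similarity $K:X\times X\to[-1,1]$ and a finite set $R$ of landmarks $\mathbf x'_j$ define coordinates $\phi_j(\mathbf x)=K(\mathbf x,\mathbf x'_j)$. A weight vector $\boldsymbol\alpha$ gives the score $g_{\boldsymbol\alpha}=\sum_j\alpha_j\phi_j$ and the classifier $h_{\boldsymbol\alpha}=\operatorname{sign}g_{\boldsymbol\alpha}$, with $\operatorname{sign}0=+1$. From now on $\mathcal H$ is the class of all the $h_{\boldsymbol\alpha}$. The hinge loss is $L_{\boldsymbol\alpha}(\mathbf x,y)=[1-yg_{\boldsymbol\alpha}(\mathbf x)]_+$, and $\hat L_S(\boldsymbol\alpha)$ is its average over $LS$.

Given $\lambda,\beta>0$ and a finite nonempty set $\mathcal C_{ST}$ of source-target pairs, Morvant *et al.* solve

$$\min_{\boldsymbol\alpha}\ F(\boldsymbol\alpha)=\hat L_S(\boldsymbol\alpha)+\lambda\|\boldsymbol\alpha\|_1+\beta\sum_j|\alpha_j|\sum_{(\mathbf x_s,\mathbf x_t)\in\mathcal C_{ST}}|\phi_j(\mathbf x_s)-\phi_j(\mathbf x_t)|.\tag{3}$$

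Their analysis involves the quantities

$$B_R=\min_j\max_{(\mathbf x_s,\mathbf x_t)\in\mathcal C_{ST}}|\phi_j(\mathbf x_s)-\phi_j(\mathbf x_t)|,\qquad N_\eta=\sup_{\substack{\mathbf x_a,\mathbf x_b\in X_S\\ \rho(\mathbf x_a,\mathbf x_b)\le\eta}}\max_j|\phi_j(\mathbf x_a)-\phi_j(\mathbf x_b)|.$$

We abbreviate $\kappa=\beta B_R+\lambda$ and $\epsilon=N_\eta/\kappa$.

**Definition 1** ([3]). *Problem (3) is* **$(m,e)$-robust on the source domain** *if $X_S\times Y$ has a partition into at most $m$ cells, independent of $LS$, with the following property. For every sample in $X_S\times Y$ and every solution $\boldsymbol\alpha$, we have $|L_{\boldsymbol\alpha}(z)-L_{\boldsymbol\alpha}(z')|\le e$ whenever $z$ is a training point and $z'$ lies in the same cell.*

Theorem 1 of [1] asserts that (3) is $(2M_\eta,\epsilon)$-robust, and that for every $h\in\mathcal H$ and $\delta>0$, with probability at least $1-\delta$,

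$$\mathrm{err}_T(h)\le\widehat{\mathrm{err}}_S(h)+\frac{N_\eta}{\beta B_R+\lambda}+\sqrt{\frac{4M_\eta\ln2+2\ln\frac1\delta}{n}}+\tfrac12d_{\mathcal H\Delta\mathcal H}+\nu.\tag{4}$$

Taken literally, this concerns a classifier chosen before the sample. The robustness argument aims instead at the learned classifier, and its empirical term is then the loss for which robustness holds, namely the hinge loss. We prove both statements.

## A Direct Proof for Domain Adaptation with Good Similarity Functions

We start with the norm bound of [1].

**Lemma 1.** *Every solution $\boldsymbol\alpha$ of (3) satisfies $\|\boldsymbol\alpha\|_1\le1/\kappa$.*

*Proof.* Each inner sum in (3) is at least $B_R$, so $\kappa\|\boldsymbol\alpha\|_1\le F(\boldsymbol\alpha)\le F(\mathbf 0)=1$. ∎

**Theorem 1.** *Let $\lambda,\beta,\eta>0$ with $M_\eta<\infty$, let $0<\delta<1$, and set*

$$r=\frac12\sqrt{\frac{4M_\eta\ln2+2\ln\frac1\delta}{n}}.$$

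*(i) Problem (3) is $\big(2M_\eta,\frac{N_\eta}{\beta B_R+\lambda}\big)$-robust on the source domain.*

*(ii) With probability at least $1-\delta$, all $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_1\le1/\kappa$, and in particular all solutions of (3), satisfy*

$$\mathrm{err}_T(h_{\boldsymbol\alpha})\le\hat L_S(\boldsymbol\alpha)+\frac{N_\eta}{\beta B_R+\lambda}+r+\tfrac12d_{\mathcal H\Delta\mathcal H}+\nu.$$

*(iii) Every $h\in\mathcal H$ fixed independently of $LS$ satisfies (4) with probability at least $1-\delta$.*

*Proof.* Partition $X$ into sets $X_1,\dots,X_{M_\eta}$ of diameter at most $\eta$. The *cells* are the $2M_\eta$ sets $(X_k\cap X_S)\times\{y\}$.

(i) Let $\|\boldsymbol\alpha\|_1\le1/\kappa$. Two points $(\mathbf x,y)$ and $(\mathbf x',y)$ of the same cell satisfy

$$|L_{\boldsymbol\alpha}(\mathbf x,y)-L_{\boldsymbol\alpha}(\mathbf x',y)|\le|g_{\boldsymbol\alpha}(\mathbf x)-g_{\boldsymbol\alpha}(\mathbf x')|\le\|\boldsymbol\alpha\|_1N_\eta\le\epsilon.\tag{5}$$

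By Lemma 1, this applies to every solution.

(ii) There are at most $2^{2M_\eta}$ unions of cells, and $e^{-2nr^2}=2^{-2M_\eta}\delta$. By (1), with probability at least $1-\delta$,

$$P_S(E)\le\hat P(E)+r\quad\text{for every union of cells }E.\tag{6}$$

Given $\|\boldsymbol\alpha\|_1\le1/\kappa$, take for $E$ **the union of the cells in which $h_{\boldsymbol\alpha}$ makes a mistake**. The hinge loss of a mistake is at least $1$, so (5) gives $L_{\boldsymbol\alpha}\ge1-\epsilon$ throughout $E$. Since $L_{\boldsymbol\alpha}\ge0$, we have $\mathbf 1_E\le L_{\boldsymbol\alpha}+\epsilon$ everywhere. Therefore

$$\mathrm{err}_S(h_{\boldsymbol\alpha})\le P_S(E)\le\hat P(E)+r\le\hat L_S(\boldsymbol\alpha)+\epsilon+r,$$

and (2) concludes.

(iii) Apply (1) with $u=r$ to the fixed set $\{(\mathbf x,y):h(\mathbf x)\ne y\}$, then apply (2). ∎

**Comparison with earlier work.** Lemma 1, estimate (5) and inequality (2) are the ingredients of [1, 3, 5], reproved here. The simplification lies in (ii).

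For this step, [1] calls on the theorem of Xu and Mannor. Its proof expands the risk into conditional means over the cells and reweights them by the empirical frequencies. It bounds one resulting sum by robustness. It bounds the other by the supremum of the loss times the $\ell_1$ deviation of a multinomial vector, which is controlled by the Bretagnolle-Huber-Carol inequality [7, Prop. A.6.6]. As the hinge loss can exceed $1$, a truncation is also needed to reach the constant in (4). Nicolae *et al.* [8] follow this route for a related program and keep the supremum as a factor. Kawaguchi *et al.* [9] and Than *et al.* [10] obtain data-dependent refinements through finer multinomial estimates and local averages.

The proof above measures a single set. It needs no conditional means, no multinomial vector and no upper bound on the loss. Its tools are classical. The union bound (6) underlies the Bretagnolle-Huber-Carol inequality and appears in the Markov chain analysis of [3], whose bounds on loss quantiles are also close in spirit. Enclosing a set in a member of a finite family is the idea of bracketing [11]. The factor $\frac12$ could also be recovered in [3] by centering the loss.

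For the original constant $2r$, even (1) can be dispensed with. The variable $W=P_S(E)-\mathbf 1_E$ is centered and $|W|\le1$, so convexity gives $\mathbb E\,e^{uW}\le\cosh u\le e^{u^2/2}$. Markov's inequality then yields (1) with right-hand side $e^{-nu^2/2}$, which equals $2^{-2M_\eta}\delta$ at $u=2r$.

## Reverse validation and Other empirical terms

The event (6) depends only on $LS$ and the partition. Once $\eta$ and the partition are fixed, (ii) therefore remains valid when $K$, $R$, $\mathcal C_{ST}$, $\lambda$ and $\beta$ are selected from the data, as in the reverse validation of [1]. The quantities in the bound are then computed for the selected values.

The same set $E$ also gives a 0-1 type bound for the learned classifier. By (5), $yg_{\boldsymbol\alpha}(\mathbf x)\le\epsilon$ on $E$. Hence $\hat L_S(\boldsymbol\alpha)+\epsilon$ may be replaced in (ii) by the fraction of training points with margin at most $\epsilon$. This fraction is at most $\epsilon$ plus the empirical mean of $\min(1,L_{\boldsymbol\alpha})$, so (ii) also holds with the truncated hinge loss.

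## Limits of the statement

We finally check that the conventions of Theorem 1 do not weaken a true statement.

**Proposition 1.** *Fix $0<\delta<1$. There are problems, indexed by the sample size $n$, for which the following hold with probability tending to $1$.*

*(a) Every solution of (3) violates (4), read with the empirical 0-1 error.*

*(b) Some $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_1>1/\kappa$ violates (4), read with the empirical hinge loss.*

*Moreover, the robustness claim is false in general if $M_\eta$ counts balls of radius $\eta$.*

*Proof.* Let $t=1/100$, $\lambda=1/4$ and $\beta=\eta=1$. The finite set $X$ consists of two clusters of diameter at most $1$, more than $1$ apart, so $M_\eta=2$. The first cluster is $\{a,a'\}$. The second contains the landmarks and a set $B$ of $10n$ points.

All labels are $+1$. The marginal $D_S$ puts mass $1/2$ on $a$ and spreads the rest uniformly on $B$. The marginal $D_T$ is the same with $a'$ in place of $a$. Take $X_S=\{a\}\cup B$ and $\mathcal C_{ST}=\{(a,a')\}$.

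There is one landmark indexed by $0$ and one for each $n$-element set $J\subset B$. All coordinates equal $1$ at $a$ and $1-t$ at $a'$. On $B$, we set $\phi_0=t/2$, while $\phi_J$ equals $t$ on $J$ and $-t$ off $J$. Thus $B_R=t$, $\kappa=0.26$, $N_\eta=2t$ and $\epsilon=1/13$. Every classifier agrees at $a$ and $a'$, so $d_{\mathcal H\Delta\mathcal H}=0$. The classifier $\operatorname{sign}\phi_0$ makes no mistake, so $\nu=0$.

With probability tending to $1$, the fraction $p$ of training points equal to $a$ satisfies $\kappa<p<1$. Assume this, and write $w=\|\boldsymbol\alpha\|_1$. Since $g_{\boldsymbol\alpha}(a)\le w$ and $g_{\boldsymbol\alpha}\le tw$ on $B$,

$$F(\boldsymbol\alpha)\ge p[1-w]_++(1-p)[1-tw]_++\kappa w.$$

Because $t<\kappa<p$, the right-hand side has its unique minimum at $w=1$. This value is attained by putting weight $1$ on a set $J$ that contains all the training points of $B$.

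Every solution therefore has $w=1$, $g_{\boldsymbol\alpha}(a)=1$, and $g_{\boldsymbol\alpha}=t$ at the training points of $B$. In particular, its empirical 0-1 error is zero. These equalities also force $\boldsymbol\alpha\ge0$ and $\alpha_0=0$, so

$$g_{\boldsymbol\alpha}(b)=t\Big(2\sum_{J\ni b}\alpha_J-1\Big)\ \text{ for }b\in B,\qquad\sum_{b\in B}\sum_{J\ni b}\alpha_J=n.$$

Hence $g_{\boldsymbol\alpha}\ge0$ on at most $2n$ points of $B$, and $\mathrm{err}_T(h_{\boldsymbol\alpha})\ge2/5$. The right-hand side of (4) tends to $1/13$, which proves (a). The vector $\boldsymbol\alpha/t$ defines the same classifier and has empirical hinge loss zero, which proves (b).

For the last claim, place the points of $X$ at orthonormal vectors instead, and add the origin to $X$. One ball of radius $1$ now covers $X$, and $N_\eta=0$, so the claim would be $(2,0)$-robustness. In any partition into two cells, one cell contains at least $5n$ points of $B\times\{+1\}$. For large $n$, with positive probability $LS$ meets this cell and $\kappa<p<1$. The cell then contains a training point of loss $1-t$ and a point of loss greater than $1$, a contradiction. ∎
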